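\documentclass[runningheads]{llncs}

\usepackage{amsmath, amssymb}
\usepackage{thm-restate, dsfont}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Om}{\mathrm{\Omega}}
\newcommand{\ind}{\mathds{1}}

\begin{document}

\title{Limits of Transfer Learning from One Coin Toss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A learner can profit from a source problem only to the extent that the source carries information about the target. Williams et al.\ made this precise in their Transfer Learning under Dependence theorem, which they derived from a Fano-type bound and a chain of entropy inequalities. We give a self-contained proof that expands one logarithm and applies $\ln z \geq 1 - 1/z$ once. It compares the learner with an experiment in which the search is run first and the target is placed afterwards, with the help of a fair coin. The same calculation slightly strengthens the bound, identifies its slack, and shows that its additive constant cannot be lowered.

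\keywords{Transfer Learning \and Algorithmic Search Framework \and Mutual Information.}
\end{abstract}

\section{Introduction}

In transfer learning, knowledge extracted from a source problem is handed to an algorithm working on a recipient problem. Williams, Tadesse, Sam, Sun, and Monta\~nez~\cite{williams} studied the limits of this practice by treating learning as search. Their central result, Transfer Learning under Dependence~\cite[Theorem~2]{williams}, underlies both their worked example and their transferability heuristic. It bounds the probability of success using four quantities: the information about the target in the source's resource, the information about the target in the recipient's resource, the nonuniformity of the target, and one additional bit.

In this work, we obtain all four quantities from a single likelihood ratio. We define a \emph{hindsight experiment}, in which the algorithm answers before any target exists and a coin decides whether the target will be drawn around that answer. The theorem follows because the divergence of the real experiment from this one is nonnegative. We close with examples on a small grid. Complete proofs appear in the Appendix.

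\section{Distinctions from Prior Work}

The proof in~\cite{williams} has three layers. It imports the Learning Under Dependence theorem of Sam et al.~\cite{sam}, a Fano-type inequality that originates with Monta\~nez~\cite{montanez}. It applies the data processing inequality to the recipient's updated resource. It then separates source from recipient by a lemma that uses the chain rule, the fact that conditioning reduces entropy, and data processing a second time. Our proof neither cites nor reproves any of these steps.

The shortest standard route to Fano-type bounds is the reduction to Bernoulli distributions, found in Han and Verd\'u~\cite{han}, Braun and Pokutta~\cite{braun}, and Gerchinovitz, M\'enard, and Stoltz~\cite{gms}. Adapted to transfer learning, it would expand a log-likelihood ratio, as we do. It would then need the data processing inequality for divergences, followed by an estimate of the binary divergence through the binary entropy. Each of these rests on a convexity argument of its own. With our choice of comparison distribution, the probability of success already appears in the expansion, and only the sign of one divergence remains to be checked.

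The ideas behind this choice are classical. Bounding mutual information with an auxiliary conditional distribution is a standard variational technique; see, e.g., Barber and Agakov~\cite{barber}. Our coin plays the role of the error indicator in the usual proof of Fano's inequality~\cite{cover}. The weight that it produces is the one that turns the Donsker--Varadhan variational formula into the entropy inequality
\[
  \mu(E) \leq \frac{D(\mu\|\pi) + 1}{\log_2(1 + 1/\pi(E))}
\]
for an event $E$, with divergence in bits; see Kipnis and Landim~\cite[Appendix~1]{kipnis}. Our improved denominator is an instance of that inequality, and we claim no new general inequality. Our contribution is an explicit experiment that does the work of the Fano step and of the source--recipient lemma together, with no variational formula to establish and no parameter to optimize.

\section{Background}

\subsection{The Search Framework}

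A search problem~\cite{montanez} consists of a finite search space $\Om$, a target set contained in $\Om$, and an information resource, encoded as a finite binary string. The algorithm has access to the resource but not to the target.

Targets have a fixed size $k$ with $1 \leq k < |\Om|$. (For $k = |\Om|$ the denominator of the bound vanishes and there is nothing to prove.) We write
\[
  p = \frac{k}{|\Om|}, \qquad I_{\Om} = -\log p, \qquad N = \binom{|\Om|}{k},
\]
and let $\U(t) = 1/N$ be the uniform distribution on targets. Throughout, $\log$ has base two. The Kullback--Leibler divergence and the mutual information are
\[
  D(P\|Q) = \E_P\left[\log\frac{P}{Q}\right], \qquad
  I(F;T) = \E\left[\log\frac{P(F \mid T)}{P(F)}\right].
\]

\subsection{Decomposable Probability-of-Success Metrics}

A success metric $\phi$ is \emph{decomposable}~\cite{sam} if every resource $f$ determines a distribution $\mathbf{P}_{\phi,f}$ on $\Om$ such that
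\[
  \phi(t,f) = \sum_{x \in t} \mathbf{P}_{\phi,f}(x)
\]
for all targets $t$. Thus $\phi(t,f)$ is the chance that one draw $\omega \sim \mathbf{P}_{\phi,f}$, which we call the algorithm's \emph{answer}, lands in $t$. Success on the final query and average success per query are both of this form.

\subsection{Transfer Learning in the Search Framework}

Let $T_R$ be the recipient's target, $F_R$ its original resource (also written $F_{R_o}$ in~\cite{williams}), and $F_S$ the source's resource. Knowledge $L$ is learned from $F_S$ and combined with $F_R$ into an updated resource $F_{R+L}$. The standing hypothesis, given in~\cite[Fig.~2]{williams}, is that these variables form a Bayesian network with edges
\[
  T_R \to F_S \to L \to F_{R+L}, \qquad T_R \to F_R \to F_{R+L}.
\]
The variant without the edge $T_R \to F_S$ is a special case.

Draw the answer $\omega$ from $\mathbf{P}_{\phi,F_{R+L}}$. By the definition of a Bayesian network, $(T_R, F_S, F_R, \omega)$ has distribution
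\begin{equation}\label{eq:P}
  P(t,s,r,x) = P(t)\,P(s \mid t)\,P(r \mid t)\,A(x \mid s,r),
\end{equation}
where $A(x \mid s,r) = \sum_{l,f} P(l \mid s)\,P(f \mid r,l)\,\mathbf{P}_{\phi,f}(x)$ describes the whole process of learning, transferring, and searching. Distributions conditioned on null events may be chosen arbitrarily, so $A(\cdot \mid s,r)$ is a distribution on $\Om$ for every pair $(s,r)$.

\section{Preliminaries}

\subsection{The Hindsight Experiment}

In the real experiment~\eqref{eq:P}, the target is drawn first. In the \textbf{hindsight experiment}, it is drawn last:
\begin{enumerate}
  \item Draw $s$ and $r$ independently from the marginal distributions of $F_S$ and $F_R$.
  \item Run the learner to obtain an answer $x \sim A(\cdot \mid s,r)$.
  \item Toss a fair coin. On heads, choose $t$ uniformly from all $N$ targets. On tails, choose $t$ uniformly from the $\binom{|\Om|-1}{k-1} = pN$ targets that contain $x$.
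\end{enumerate}
The outcome has distribution
\begin{equation}\label{eq:Q}
  Q(t,s,r,x) = P(s)\,P(r)\,A(x \mid s,r)\cdot\frac{\U(t)}{2}\left(1 + \frac{\ind_{x \in t}}{p}\right).
\end{equation}

\section{Theoretical Results}

We start with the theorem of Williams et al., which holds for every algorithm, every decomposable metric, and every distribution $P_{T_R}$ on targets of size $k$. The last sentence of the statement is a small strengthening that comes with the proof.

\begin{restatable}[Transfer Learning under Dependence]{theorem}{tld}\label{thm:tld}
Under the dependence structure above, the probability of success
\[
  \phi_{TL} := \E[\phi(T_R, F_{R+L})] = \Pr(\omega \in T_R)
\]
satisfies
\[
  \phi_{TL} \leq \frac{I(F_S;T_R) + I(F_R;T_R) + D(P_{T_R}\|\U) + 1}{I_{\Om}}.
\]
The bound remains true with $I_{\Om} = \log(1/p)$ replaced by $\log(1 + 1/p)$.
\end{restatable}

Each term records one difference between the two experiments. The mutual informations come from detaching the two resources from the target. The divergence comes from replacing $P_{T_R}$ by $\U$, and the extra bit is the coin. The denominator measures the additional weight that hindsight gives to a successful outcome.

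It is natural to ask whether the coin is an artifact of the argument. The next result, which is not needed for Theorem~\ref{thm:tld}, shows that it is not.

\begin{restatable}[Necessity of the Extra Bit]{theorem}{bit}\label{thm:bit}
Let $K = I(F_S;T_R) + I(F_R;T_R) + D(P_{T_R}\|\U)$. Then
\[
  K + 1 - \phi_{TL}\log(1 + 1/p) = D(P\|Q),
\]
and for every $\Om$ and $k$ there is a transfer problem for which both sides vanish. Moreover, the bound $\phi_{TL} \leq (K + c)/I_{\Om}$ fails for some transfer problem whenever $c < 1$.
\end{restatable}

The slack in the strengthened bound is therefore exactly the divergence of the real experiment from its hindsight counterpart.

\section{Examples and Applications}

\subsection{Examples}

Following~\cite{williams}, take a $16 \times 16$ grid with one uniformly random target cell, so that $p = 1/256$ and $I_{\Om} = 8$. Let $F_R$ be constant. If the source reveals which half of the grid holds the target, then $K = 1$ and guessing within that half gives $\phi_{TL} = 1/128$. As Williams et al.\ observe, their bound of $1/4$ is far from this value. In the terms of Theorem~\ref{thm:bit}, the slack is $D(P\|Q) = 2 - (\log 257)/128 \approx 1.94$ bits.

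Suppose instead that the source names one cell. Half of the time it names the target, and otherwise it names a uniformly random cell. A learner that answers with the named cell has
\begin{itemize}
  \item $\phi_{TL} = 257/512 \approx 0.5020$;
  \item $K = \frac{257}{512}\log 257 - 1 \approx 3.018$;
  \item $(K+1)/I_{\Om} \approx 0.5023$.
\end{itemize}
On the same grid, the original bound is now nearly exact, and the strengthened bound is an equality.

Finally, the factorization~\eqref{eq:P} cannot be dropped. Label the cells by residues modulo $256$, let $F_S$ be a uniform residue independent of the target, and let $F_R$ be the sum of $F_S$ and the target's label. Each resource alone is independent of the target, so $K = 0$. Yet transferring $L = F_S$ lets the recipient find the target with certainty.

\subsection{Transfer from Several Sources}

Suppose that the learner draws on resources $F_{S_1}, \ldots, F_{S_m}, F_R$ that are conditionally independent given $T_R$. Then \eqref{eq:P} and~\eqref{eq:Q} contain one factor for each source, and the same proof gives Theorem~\ref{thm:tld} with $\sum_j I(F_{S_j};T_R)$ in place of $I(F_S;T_R)$. There is still only one coin, so the additive constant remains one.

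\section{Conclusion}

The Transfer Learning under Dependence theorem limits a learner's success by the information its two resources hold about the target. We have shown that it follows from the nonnegativity of a single divergence, between the real experiment and one in which the target is placed after the search. This comparison accounts for each term in the bound and measures how far the bound is from equality.

\section*{Appendix: Proofs}

\tld*

\begin{proof}
On the support of $P$ we have $Q > 0$. Dividing \eqref{eq:P} by~\eqref{eq:Q} there cancels $A$ and gives
\begin{equation}\label{eq:ratio}
  \log\frac{P}{Q}
  = \log\frac{P(s \mid t)}{P(s)} + \log\frac{P(r \mid t)}{P(r)} + \log\frac{P(t)}{\U(t)}
    + 1 - \ind_{x \in t}\log\left(1 + \frac{1}{p}\right).
\end{equation}
Take expectations under $P$. The left side has nonnegative mean, since $\ln z \geq 1 - 1/z$ gives $\sum P\ln(P/Q) \geq \sum (P - Q) \geq 0$, with both sums over the support of $P$. Reading off the mean of each term on the right from the definitions, we obtain
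\[
  0 \leq I(F_S;T_R) + I(F_R;T_R) + D(P_{T_R}\|\U) + 1 - \phi_{TL}\log(1 + 1/p).
\]
Both claims follow, because $\log(1 + 1/p) > I_{\Om} > 0$. \qed
\end{proof}

\begin{remark}
The resources need not take finitely many values. Every term of~\eqref{eq:ratio} is integrable, since $P(s \mid t)/P(s) = P(t \mid s)/P(t)$ (and likewise for $r$), there are finitely many targets, and $u \log u$ is bounded on $[0,1]$. The proof also covers non-discrete resources: read the first two ratios in this Bayes form, and read $P$ and $Q$ as densities with respect to the product of counting measure on targets and $P(\mathrm{d}s)\,P(\mathrm{d}r)\,A(\mathrm{d}x \mid s,r)$.
\end{remark}

\bit*

\begin{proof}
The identity is the expectation of~\eqref{eq:ratio}.

To make both sides vanish, let $F_R$ be constant, let $F_S$ be uniform on $\Om$, transfer $L = F_S$, and answer $\omega = L$. Given $F_S$, draw $T_R$ by step~3 of the hindsight experiment with $x = F_S$. (For $k = 1$ this is a symmetric channel, the familiar extremal case of Fano's inequality.) Since $F_R$ is constant, Bayes' rule puts the joint distribution in the required form. By construction $P = Q$, so $D(P\|Q) = 0$.

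For this problem $K + 1 = \phi_{TL}\log(1 + 1/p)$, and hence
\[
  \phi_{TL}\,I_{\Om} - K = 1 - \phi_{TL}\log(1 + p) \geq 1 - \log(1 + p).
\]
The right side exceeds any given $c < 1$ once $p$ is small enough. \qed
\end{proof}

\end{document}
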